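# A SHORT PROOF OF THE RATE OF CONVERGENCE OF GENERALIZED EMPIRICAL LIKELIHOOD WEIGHTS IN TWO PHASE SAMPLING

Claude

*Autonomous unpublished manuscript*

In two phase sampling, generalized empirical likelihood (GEL) adjusts the inverse probability weights of a subsample so that they reproduce the full sample mean of some auxiliary variables. Chan, Liu, Yam and Yung showed that the relative adjustment is uniformly $O_p(n^{-(1/2-1/\alpha)})$ when, among other conditions, these variables have $\alpha\ge2$ moments and a nonsingular variance. We derive this rate, with $o_p$ in place of $O_p$, by summing one scalar inequality over the sample. The proof needs no consistency step and no localization of the multiplier, and it treats $\alpha=2$ and $\alpha>2$ together. The normalized GEL function need only be concave, differentiable near zero and twice differentiable at zero. Like the original proof, ours requires the inverse probability weighted sums to have finite variance. This condition is not listed in the original statement, and we show by example that it cannot be omitted.

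*Keywords and phrases:* Auxiliary data, Calibration, Concavity, Generalized empirical likelihood, Rate of convergence, Two phase sampling.

## 1. Introduction.

Suppose that a parameter $\theta$ is defined by $\mathbb E[g(Y,X;\theta)]=0$ and that $Y$ is expensive to measure. The two phase design of Neyman (1938) records $X$ on $N$ subjects, and then records $Y$ on $n$ of them, each selected with a known probability $h(X)$. Giving the selected subjects the weights $1/(Nh(X_i))$ produces an unbiased estimating equation, but it discards what is known about the others. Hellerstein and Imbens (1999) used empirical likelihood to bring such auxiliary information into the weights.

Chan, Liu, Yam and Yung (n.d.), henceforth Chan et al., replaced the logarithm of empirical likelihood by a general concave function $\rho$. Their main result, Theorem 2.1, says that the ratio of the resulting weights to $1/(Nh(X_i))$ is $1+O_p(n^{-(1/2-1/\alpha)})$ uniformly in $i$, under $\alpha\ge2$ moments and further conditions recalled in Section 2. The difficulty is to show that the multiplier $\hat\lambda$ defining the weights is $O_p(n^{-1/2})$. The normalization of $\rho$ describes it only near zero, and one does not know in advance that its arguments lie there.

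Chan et al. first obtain consistency from a uniform law of large numbers. They then extract curvature from a subsample defined by random times. A shorter route is the localization argument of Newey and Smith (2004), a version of which Chan et al. give in their appendix for $\alpha>2$. One maximizes over a shrinking ball, expands the objective there, shows that this auxiliary maximizer is interior, and transfers the conclusion to the original problem. With a radius that depends on the data, as in Guggenberger and Smith (2005), this route can also reach $\alpha=2$.

For the logarithm, none of these steps is needed. Owen (1990) used the algebraic form of its derivative to bound the multiplier directly; see Peng and Schick (2013, Section 5) for a deterministic treatment. Our observation is that Owen's bound holds, up to a constant, for every normalized concave $\rho$, because

$$
\rho(t)\le -t-\frac{c\,t^2}{1+|t|}\qquad\text{for all real }t
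$$

with some $c>0$. Since this inequality is global, it can be applied at $\hat\lambda$ before anything is known about the size of $\hat\lambda$.

The ingredients are classical. Both the rearrangement in (2.5) and the bound on the sample maximum follow Owen (1990). Extending a local bound by convexity is a standard device in M-estimation (Hjort and Pollard, 1993; van de Geer, 2002). Duchi, Glynn and Namkoong (2021) use a related comparison between a general divergence and a Huber function. Our contribution is to apply this device to $\rho$ itself, so that the general case becomes as short as the logarithmic one.

Section 2 contains the theorem and its complete proof, and Section 3 records which steps have been removed. The appendix, which the proof does not use, shows that some condition on small selection probabilities is unavoidable.

## 2. GEL weights and their rate of convergence.

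Let $(R_i,X_i)$, $i=1,\dots,N$, be i.i.d., where $R_i\in\{0,1\}$ indicates selection and $\mathbb P(R=1\mid X)=h(X)\in(0,1]$. The Phase II sample is $I=\{i:R_i=1\}$, and its size is $n$. Since $n/N\to\mathbb E[h(X)]>0$ almost surely, rates in $n$ and in $N$ are equivalent. Sums and maxima run over $I$ unless indicated otherwise. We abbreviate "with probability approaching one" to w.p.a.1.

For an $\mathbb R^d$-valued function $u$, put

$$
\mu=\mathbb E[u(X)],\qquad \bar u_N=\frac1N\sum_{i=1}^Nu(X_i),\qquad v_i=u(X_i)-\bar u_N,\qquad w_i=\frac1{Nh(X_i)}.
$$

The aim is to find weights that satisfy the calibration equation

$$
\sum_i\hat P_i\,u(X_i)=\bar u_N. \tag{2.1}
$$

The GEL construction takes a maximizer $\hat\lambda$ of

$$
\hat f(\lambda)=\sum_iw_i\,\rho(\lambda^Tv_i)
$$

over a fixed set $\Lambda\subseteq\mathbb R^d$ having zero in its interior, and defines

$$
\hat P_i=\frac{w_i\,\rho'(\hat\lambda^Tv_i)}{\sum_jw_j\,\rho'(\hat\lambda^Tv_j)},\qquad i\in I. \tag{2.2}
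$$

In Chan et al., $\Lambda$ is compact and $\rho$ is continuous, so a maximizer exists. We use three conditions.

**Assumption 2.1** For a fixed $\alpha\in[2,\infty)$, $\mathbb E\|u(X)\|^\alpha<\infty$. The matrix $V=\mathrm{Var}[u(X)]$ is nonsingular.

**Assumption 2.2** The function $\rho:\mathbb R\to[-\infty,\infty)$ is concave. It is finite and differentiable near zero and twice differentiable at zero, with $\rho(0)=0$ and $\rho'(0)=\rho''(0)=-1$.

Allowing the value $-\infty$ includes empirical likelihood, for which $\rho(t)=\log(1-t)$ when $t<1$.

**Assumption 2.3** $\mathbb E\big[(1+\|u(X)-\mu\|^2)/h(X)\big]<\infty$.

Assumptions 2.1 and 2.2 follow from the conditions listed by Chan et al., which are these:

- $\mathbb E\|X\|^\alpha<\infty$, $u$ is Lipschitz, $V$ is nonsingular, and the support of $u(X)$ contains a neighborhood of $\mu$.
- $\rho$ is normalized as above, strictly concave and thrice differentiable, and the critical points of $\rho''$ form a compact set.
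- $\rho'(\lambda^T(u(X)-\mu))$ and $\rho''(\lambda^T(u(X)-\mu))$ have square integrable envelopes, the first for $\|\lambda\|\le\max_{e\in\Lambda}\|e\|$ and the second for $\lambda$ near zero.
- $n/N$ has a limit in $(0,1)$.

Assumption 2.3 is the finite variance condition that they use tacitly. We need it only to obtain

$$
\sum_iw_i=1+O_p(N^{-1/2}),\qquad \sum_iw_i\,(u(X_i)-\mu)=O_p(N^{-1/2}). \tag{2.3}
$$

They invoke the central limit theorem for the first relation after their equation (2.5), and they use the second in proving their Lemma 2.3. Thus we lose no case covered by their argument. With no such condition, the stated rate can fail for every $\alpha\ge2$ (Proposition 4.1). Assumption 2.3 follows from Assumption 2.1 when $h$ is bounded away from zero, as is commonly assumed (e.g., Saegusa and Wellner, 2013).

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, and let $\hat\lambda$ be any random vector with $\hat f(\hat\lambda)\ge\hat f(0)=0$, for instance any maximizer of $\hat f$ over $\Lambda$. Then $\hat\lambda=O_p(n^{-1/2})$, the weights (2.2) are well defined and positive w.p.a.1, and*

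$$
\max_{i\in I}\big|Nh(X_i)\hat P_i-1\big|=o_p\big(n^{-(1/2-1/\alpha)}\big).
$$

*Equivalently, uniformly in $i\in I$,*

$$
\hat P_i=\frac1{Nh(X_i)}\Big(1+o_p\big(n^{-(1/2-1/\alpha)}\big)\Big).
$$

*If $\hat\lambda$ maximizes $\hat f$ over $\Lambda$, then (2.1) also holds w.p.a.1.*

The proof rests on the scalar inequality and on routine estimates for four sample quantities.

**Lemma 2.1.** *Under Assumption 2.2, there is a constant $c>0$ such that*

$$
\rho(t)\le-t-\frac{c\,t^2}{1+|t|}\qquad\text{for all }t\in\mathbb R. \tag{2.4}
$$

**Proof.** Since $\rho(s)=-s-s^2/2+o(s^2)$, there is $\delta\in(0,1)$ with $\rho(s)\le-s-s^2/4$ for $|s|\le\delta$. Given $t$, let $\tau=\delta/(1+|t|)$, so that $0<\tau<1$ and $|\tau t|\le\delta$. By concavity and $\rho(0)=0$,

$$
\tau\rho(t)\le\rho(\tau t)\le-\tau t-\tau^2t^2/4 .
$$

Dividing by $\tau$ gives (2.4) with $c=\delta/4$. $\square$

Write

$$
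W=\sum_iw_i,\qquad b=\sum_iw_iv_i,\qquad S=\sum_iw_iv_iv_i^T,\qquad M=\max_i\|v_i\|.
$$

**Lemma 2.2.** *Under Assumptions 2.1 and 2.3,*

$$
W=1+O_p(N^{-1/2}),\qquad b=O_p(N^{-1/2}),\qquad S=V+o_p(1),\qquad M=o_p(N^{1/\alpha}).
$$

**Proof.** Let $z_i=u(X_i)-\mu$, $\bar z=\bar u_N-\mu$ and $a=\sum_iw_iz_i$. For an integrable real $G(X)$, the sum $\sum_iw_iG(X_i)$ is the average of $N$ i.i.d. copies of $RG(X)/h(X)$. This variable has mean $\mathbb E[G(X)]$ and second moment $\mathbb E[G(X)^2/h(X)]$. Hence Chebyshev's inequality gives (2.3), and the law of large numbers gives $\sum_iw_iz_iz_i^T=V+o_p(1)$. As $\bar z=O_p(N^{-1/2})$, the claims for $b$ and $S$ follow from

$$
b=a-W\bar z,\qquad S=\sum_iw_iz_iz_i^T-a\bar z^T-\bar za^T+W\bar z\bar z^T.
$$

Finally, $M\le\max_{i\le N}\|z_i\|+\|\bar z\|$. For each $\varepsilon>0$, the union bound, Markov's inequality and dominated convergence give

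$$
\mathbb P\Big(\max_{i\le N}\|z_i\|>\varepsilon N^{1/\alpha}\Big)\le\varepsilon^{-\alpha}\,\mathbb E\Big[\|z_1\|^\alpha\,\mathbf 1\{\|z_1\|>\varepsilon N^{1/\alpha}\}\Big]\to0.\qquad\square
$$

**Proof of Main Theorem.** Put $r_N=N^{1/\alpha-1/2}\le1$ and $t_i=\hat\lambda^Tv_i$, so that $|t_i|\le M\|\hat\lambda\|$. Let $\sigma>0$ be half the smallest eigenvalue of $V$. By Lemma 2.2, all eigenvalues of $S$ exceed $\sigma$ w.p.a.1. On that event, summing (2.4) at the points $t_i$ with weights $w_i$ gives

$$
0\le\hat f(\hat\lambda)\le\|b\|\,\|\hat\lambda\|-\frac{c\sigma\|\hat\lambda\|^2}{1+M\|\hat\lambda\|}.
$$

Therefore

$$
\big(c\sigma-M\|b\|\big)\,\|\hat\lambda\|\le\|b\|, \tag{2.5}
$$

the case $\hat\lambda=0$ being trivial. By Lemma 2.2, $M\|b\|=o_p(r_N)=o_p(1)$. So $\hat\lambda=O_p(N^{-1/2})$, and $\max_i|t_i|\le M\|\hat\lambda\|=o_p(r_N)$.

Since $\rho'(t)=-1+O(|t|)$ as $t\to0$, the numbers $q_i=-\rho'(t_i)$ are defined w.p.a.1 and satisfy $\max_i|q_i-1|=o_p(r_N)$. Their weighted sum $D=\sum_jw_jq_j$ satisfies

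$$
|D-1|\le|W-1|+W\max_j|q_j-1|=o_p(r_N).
$$

Hence $Nh(X_i)\hat P_i=q_i/D=1+o_p(r_N)$ uniformly in $i$, which proves the rate and the positivity.

If $\hat\lambda$ maximizes $\hat f$ over $\Lambda$, then w.p.a.1 it is an interior point at which $\hat f$ is differentiable, because $\hat\lambda$ and $\max_i|t_i|$ are $o_p(1)$. The gradient vanishes there, so $\sum_i\hat P_iv_i=0$. As $\sum_i\hat P_i=1$, this is (2.1). $\square$

## 3. Conclusion.

Under Assumptions 2.1–2.3, the rate of the GEL weights follows from the comparison $\hat f(\hat\lambda)\ge\hat f(0)$ and the inequality (2.4). Concavity is used once, on the real line, before any data enter.

Lemma 2.1 and the deduction of (2.5) take the place of Lemmas 2.2–2.4 of Chan et al. This removes the population objective, the uniform law of large numbers, the random times and the choice of a maximizer of least norm. The envelope, support and third derivative conditions go with them.

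Compared with the localization argument, there is no radius to choose, no auxiliary maximizer, no control of $\rho''$ at intermediate points, and no passage from a local problem to the global one. The first order condition plays no part in the rate and serves only to verify (2.1). The case $\alpha=2$ needs no separate treatment, and there the largest relative adjustment tends to zero in probability, where the original statement gives only boundedness.

## 4. Appendix: A counterexample when Assumption 2.3 is omitted.

**Proposition 4.1.** *There is a model that satisfies all the conditions listed by Chan et al., for every $\alpha\ge2$, in which $\max_i|Nh(X_i)\hat P_i-1|\to\infty$ in probability along a sequence of sample sizes. Here the maximum is read as $\infty$ if the denominator in (2.2) vanishes.*

**Proof.** Let $X$ have density $e^{-|x|}/2$, and take

$$
u(x)=x,\qquad\Lambda=[-1/4,1/4],\qquad\rho(t)=1-t-\cosh t.
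$$

With $N_k=2^{3^k}$, let $h=1$ on $(-\infty,0]$ and $h=1/N_k$ on $(k,k+1]$ for $k\ge0$.

The variable $X$ has full support and all moments, and $0<\mathbb E[h(X)]<1$. The function $\rho$ is normalized, smooth and strictly concave, and zero is the only critical point of $\rho''$. Both $|\rho'(t)|$ and $|\rho''(t)|$ are at most $e^{|t|}$, and $\mathbb E[e^{|X|/2}]=2$, so the envelope conditions hold.

Let $N=N_k$ with $k\to\infty$, and put $m_k=\mathbb E[X\mathbf 1\{X>k\}]=(k+1)e^{-k}/2$. Since $h\le1/N$ on $(k,\infty)$, the probability that some selected $X_i$ exceeds $k$ is at most $\mathbb P(X>k)\to0$. Since $1/h\le N^{1/3}$ on $(-\infty,k]$, the sum $\sum_iw_iX_i\mathbf 1\{X_i\le k\}$, whose mean is $-m_k$, has variance at most $2N^{-2/3}$. Also $W\bar u_N=O_p(N^{-1/2})$, because $W\ge0$ and $\mathbb E[W]=1$. Consequently

$$
\hat f'(0)=-b=m_k+O_p(N^{-1/3})=m_k(1+o_p(1)).
$$

Next, for an absolute constant $C$,

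$$
B:=\sum_iw_i(1+v_i^2)e^{|v_i|/4}\le Ce^{|\bar u_N|/2}\sum_iw_ie^{|X_i|/2}=O_p(1),
$$

since the last sum has mean 2. The quantity $B$ bounds both $|\hat f''|$ on $\Lambda$ and the absolute value of the denominator in (2.2). Thus, w.p.a.1, the concave function $\hat f$ is strictly increasing up to $\min\{1/4,m_k/(2B)\}$, and its maximizer $\hat\lambda$ over $\Lambda$ is at least that large. Because

$$
m_k\log N=\tfrac12(k+1)(3/e)^k\log2\to\infty,
$$

we obtain $\hat\lambda\log N\to\infty$ in probability.

Finally, $\mathbb P(X\le-\tfrac12\log N)=N^{-1/2}/2$. So w.p.a.1 some subject has $X_i\le-\tfrac12\log N$, and this subject is selected because $h(X_i)=1$. Hence $\min_i\hat\lambda v_i\to-\infty$ in probability, and

$$
\max_i\big|Nh(X_i)\hat P_i\big|\ge\frac{\max_i|1+\sinh(\hat\lambda v_i)|}{B}\to\infty
$$

in probability. $\square$

## References.

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. (n.d.). A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

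Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* **46** 946–969.

Guggenberger, P. and Smith, R. J. (2005). Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. *Econometric Theory* **21** 667–709.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* **81** 1–14.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report. arXiv:1107.3806.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *J. Amer. Statist. Assoc.* **33** 101–116.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

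Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19** 954–981.

Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Ann. Statist.* **41** 269–295.

van de Geer, S. (2002). M-estimation using penalties or sieves. *J. Statist. Plann. Inference* **108** 55–69.
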